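\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\Fluc{{\rm fluc}}
\def\dist{{\rm dist}}
\def\one{{\bf 1}}
\def\PP{{\cal P}}

\begin{document}
\title{The Exact Almost Sure Regret for Unbounded Losses and the Values of Win-Lose Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prediction with expert advice is studied for losses that have no a priori bound, with the regret measured as a fraction of V'yugin's volume of the game. If the scaled fluctuations tend to zero, this fraction can be made to vanish in the mean. We ask how large its upper limit must then be with probability one, and find the exact answer for every number $N$ of experts and every non-increasing bound $\gamma(t)\to0$ on the fluctuations. The answer depends on $\gamma$ only through $c=\limsup\gamma(t)\ln t$, and on $N$ only through the set of values of zero-one matrix games with $N$ rows. One algorithm without parameters attains it for all $\gamma$. Hannan consistency is possible if and only if $c=0$. For $0<c<\infty$ the answer converges as $N\to\infty$ at the rate $\exp(-\Theta(N\ln N))$.
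\end{abstract}

\section{Introduction}\label{sec-intro}

In prediction with expert advice, {\it Learner} follows one of $N$ experts at each step $t$ and then sees the losses $s^1_t,\dots,s^N_t$ of all of them. His regret $R_T$ is the excess of his cumulative loss over that of the best expert. It has been known since Hannan~\cite{Han57} that, for bounded losses, a random choice of the expert makes the regret sublinear in $T$. This holds both in the mean and almost surely; see~\cite{CBL06}.

For unbounded losses, V'yugin~\cite{Vyu10} proposed to divide the regret by the {\it volume} $v_T=v_0+\sum_{t\le T}\max_i|s^i_t|$, and to describe a game by its {\it scaled fluctuations} $\Fluc(t)=\Delta v_t/v_t$, where $\Delta v_t=v_t-v_{t-1}$. Suppose that $v_t\to\infty$ and $\Fluc(t)\le\gamma(t)$, where $\gamma$ decreases to zero. His perturbed leader algorithm PROT is then {\it consistent in the mean}: $\limsup E(R_T)/v_T\le0$. Under the much stronger condition $\sum\gamma(t)^2<\infty$ it is {\it Hannan consistent}: $\limsup R_T/v_T\le0$ almost surely. He remarks that the two kinds of consistency need not be equivalent.

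Consistency in the mean is now well understood. For fixed $N$, the scale-free algorithms of Cesa-Bianchi, Mansour and Stoltz~\cite{CMS07}, de Rooij et al.~\cite{REGK14} and Orabona and P\'al~\cite{OP18} have expected regret $O((\sum_{t\le T}(\Delta v_t)^2)^{1/2})$, so $\gamma$ need not be known. Moulin, Esposito and van der Hoeven~\cite{MEH25} and Shibukawa and Ito~\cite{SI26} study the expected regret under moment conditions. The actual regret is usually bounded by adding a martingale inequality to such results, as in~\cite[Section 4.3]{CMS07}; a general method for almost sure bounds is given in~\cite{RST11}. These upper bounds do not tell how much of the added term is unavoidable.

In this paper we measure the gap between the two kinds of consistency. {\it What fraction of the volume must an algorithm that is consistent in the mean still lose, infinitely often and with probability one?}

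Let $V_N$ be the finite set of values of matrix games with $N$ rows and entries $0$ and $1$, known as win-lose games. Put
$$
\Lambda_N(u)=\max_{\theta\in V_N}\{\ln(1-\theta+\theta e^u)-\theta u\}.
$$
We prove that for nonnegative losses and $c=\limsup_{t\to\infty}\gamma(t)\ln t<\infty$,
\begin{equation}\label{main}
\min_{\rm algorithms}\ \max_{\rm games}\ \limsup_{T\to\infty}\frac{R_T}{v_T}
=\rho_N(c):=\inf_{\lambda>0}\frac1\lambda\left(c+\int_0^\lambda\frac{\Lambda_N(u)}{u}\,du\right).
\end{equation}
The maximum is over games with $v_t\to\infty$ and $\Fluc(t)\le\gamma(t)$, which exist when $\sum\gamma(t)=\infty$. The minimum is over algorithms that are consistent in the mean in these games. The upper limit is almost surely constant by the zero-one law. For $c=\infty$ the value is $1-1/N$. For losses of both signs all values are doubled.

The lower bound is Theorem~\ref{th-lower} of Section~\ref{sec-games}. The upper bound is Theorem~\ref{th-upper} of Section~\ref{sec-alg}, where we construct one algorithm that is optimal for all $\gamma$ at once. The main step is Lemma~\ref{lem-key}, an extremal inequality for random sets, which explains why values of win-lose games appear. It also gives, for bounded losses and every $N$, the exact growth rate of the minimax exponential moment of the regret (Corollary~\ref{cor-time}).

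In Section~\ref{sec-N} we show that for $0<c<\infty$ the distance from $\rho_N(c)$ to its limit as $N\to\infty$ is $\exp(-\Theta(N\ln N))$. Thus a pool of $N$ experts is as harmful as an arbitrarily large one, up to a superexponentially small error.

Several of our tools are classical. The critical scale is the one in Prokhorov's strong law of large numbers~\cite{Pro50} and in the Erd\H os--R\'enyi law~\cite{ER70}, and the sufficiency of $c=0$ for Hannan consistency could also be derived from the bounds cited above. Responding to calibrated forecasts is an idea of Foster and Vohra~\cite{FV97}. Our forecasts are a weighted version of the K29 algorithm of Vovk, Nouretdinov, Takemura and Shafer~\cite{VNTS05}; see also~\cite{KF04,FH21}.

\section{Games with unbounded losses and win-lose games}\label{sec-games}

Let $N\ge2$, let $[N]=\{1,\dots,N\}$, and let $\PP_N$ be the set of probability vectors on $[N]$. For $S\subseteq[N]$, write $p(S)=\sum_{i\in S}p^i$ and let $\one_S$ be the indicator vector of $S$; put $\one=\one_{[N]}$. Losses are nonnegative unless stated otherwise.

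\medskip
{\bf Protocol of prediction}.

\noindent FOR $t=1,2,\dots$

The algorithm computes $p_t\in\PP_N$ from $s_1,\dots,s_{t-1}$.

The experts receive the vector of losses $s_t=(s^1_t,\dots,s^N_t)$.

The algorithm draws $I_t$ from $p_t$, using fresh randomness, and loses $s^{I_t}_t$.

\noindent ENDFOR
\medskip

A {\it game} is a fixed sequence $s_1,s_2,\dots$. The experts are {\it non-oblivious} if $s_t$ may instead depend on $I_1,\dots,I_{t-1}$. Put $v_0=1$, $s^i_{1:T}=\sum_{t\le T}s^i_t$ and
$$
R_T=\sum_{t=1}^Ts^{I_t}_t-\min_is^i_{1:T},\qquad
\bar R_T=\sum_{t=1}^Tp_t\cdot s_t-\min_is^i_{1:T}.
$$
In a fixed game $\bar R_T=E(R_T)$. Throughout, $\gamma$ is a positive non-increasing function tending to zero, and $c(\gamma)=\limsup_{t\to\infty}\gamma(t)\ln t\in[0,\infty]$. A {\it $\gamma$-game} is a game with $v_t\to\infty$ and $\Fluc(t)\le\gamma(t)$ for all $t$.

We identify a win-lose game having $N$ rows with the nonempty family $\cal F$ of subsets of $[N]$ given by its columns. Its value is $\min_{q\in\PP_N}\max_{S\in\cal F}q(S)$, and $V_N$ is the set of all such values. Repeating a row shows that $V_N\subseteq V_{N+1}$. For example,
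$$
V_1=\{0,1\},\qquad V_2=\{0,\tfrac12,1\},\qquad V_3=\{0,\tfrac13,\tfrac12,\tfrac23,1\}.
$$
Denominators can exceed $N$: the family $\{1,2\},\{1,3\},\{2,3\},\{4\}$ has value $\frac25$. The least positive element of $V_N$ is $1/N$. It is the value of the family of singletons, and any family with positive value covers $[N]$.

\begin{lemma}\label{lem-value}
A number $\theta$ belongs to $V_N$ if and only if there are $q\in\PP_N$ and a random set $S\subseteq[N]$ such that
\begin{equation}\label{design}
q(S)=\theta\mbox{ almost surely},\qquad P\{i\in S\}=\theta\mbox{ for all }i.
\end{equation}
In this case $q$ can be chosen with all coordinates positive.
\end{lemma}
{\it Proof}. Under (\ref{design}), $E(p(S))=\theta$ for every $p\in\PP_N$, so the family of possible values of $S$ has value $\theta$.

Conversely, let $q$ and $S$ be optimal mixed strategies in a game with value $\theta$. Then $q(S)\le\theta$, and $P\{i\in S\}\ge\theta$ for all $i$. Since $E(q(S))=\sum_iq^iP\{i\in S\}$, we have $q(S)=\theta$ almost surely and $P\{i\in S\}=\theta$ whenever $q^i>0$. Fix $j$ with $q^j>0$. Replace each row of weight zero by a copy of row $j$, and divide $q^j$ equally among this row and its copies. $\triangle$

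\medskip
We need the function (\ref{main}) for other sets besides $V_N$. Let $V\subseteq[0,1]$ be a closed set that meets $(0,1)$. Define
\begin{gather*}
\psi(\theta,u)=\ln(1-\theta+\theta e^u)-\theta u,\qquad
\Lambda_V(u)=\max_{\theta\in V}\psi(\theta,u),\\
G_V(\lambda)=\int_0^\lambda\frac{\Lambda_V(u)}u\,du,\qquad
\rho_V(c)=\inf_{\lambda>0}\frac{c+G_V(\lambda)}\lambda .
\end{gather*}
The subscripts $N$ and $\infty$ stand for $V=V_N$ and $V=[0,1]$.

For $0<\theta<1$ the function $\psi(\theta,\cdot)$ is strictly convex, and $0<\psi(\theta,u)\le u^2/8$ for $u>0$. Hence $r(u)=\Lambda_V(u)/u$ increases continuously and strictly from $0$ to $r(\infty)=1-\inf(V\setminus\{0\})$. By convexity, $r(\infty)u-\Lambda_V(u)$ is non-decreasing, and it is positive at $u=1$. So $\int_0^\infty(r(\infty)-r(u))du=\infty$, and
$$
C_V(\lambda)=\Lambda_V(\lambda)-G_V(\lambda)=\int_0^\lambda(r(\lambda)-r(u))\,du
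$$
increases continuously and strictly from $0$ to $\infty$. The derivative of $(c+G_V(\lambda))/\lambda$ is $(C_V(\lambda)-c)/\lambda^2$. Therefore, for $0<c<\infty$, the infimum is attained at a unique $\lambda$, and
\begin{equation}\label{param}
C_V(\lambda)=c,\qquad\rho_V(c)=\Lambda_V(\lambda)/\lambda .
\end{equation}
Thus $\rho_V$ increases continuously and strictly from $\rho_V(0)=0$ to $\rho_V(\infty):=r(\infty)$. In particular, $\rho_N(\infty)=1-1/N$.

\begin{theorem}\label{th-lower}
Let $c=c(\gamma)>0$. For every algorithm there is a $\gamma$-game in which either the algorithm is not consistent in the mean, or
$$
\limsup_{T\to\infty}\frac{R_T}{v_T}\ge\rho_N(c)\quad\mbox{almost surely.}
$$
\end{theorem}
{\it Proof}. The sizes of the losses are supplied by the following lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem-sched}
Let $V\subseteq[0,1]$ be a finite set that meets $(0,1)$, and let $c=c(\gamma)>0$. There are numbers $b_t\ge0$ and $\theta_t\in V\cap(0,1)$, and integers $A_1<T_1\le A_2<T_2\le\dots$, such that for $v_t=1+b_1+\dots+b_t$:
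\begin{itemize}
\item[(i)] $v_t\to\infty$, $b_t\le\gamma(t)v_t$ for all $t$, and $v_{A_k}/v_{T_k}\to0$;
\item[(ii)] the number of changes of $\theta_t$ within $(A_k,T_k]$ is bounded in $k$;
\item[(iii)] if $B_t$ are independent Bernoulli variables with means $\theta_t$, then almost surely
$$
\limsup_{k\to\infty}\frac1{v_{T_k}}\sum_{t\le T_k}b_t(B_t-\theta_t)\ge\rho_V(c).
$$
\end{itemize}
\end{lemma}

Apply it to $V=V_N$. For each $\theta\in V_N\cap(0,1)$ fix a positive vector $q_\theta$ and a random set satisfying (\ref{design}). Let ${\cal F}_\theta$ be the family of possible values of this set, and let $\beta>0$ be the least coordinate of all the vectors $q_\theta$.

We define the game recursively. Given $p_t$, by (\ref{design}) we can choose $S_t\in{\cal F}_{\theta_t}$ with $p_t(S_t)\ge\theta_t$. Put $s_t=b_t\one_{S_t}$. The set $S_t$ is nonempty, so $\Delta v_t=b_t$ and we obtain a $\gamma$-game.

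Suppose that the algorithm is consistent in the mean in this game. Then $m_T=\max\{0,\bar R_1,\dots,\bar R_T\}=o(v_T)$. Consider the vectors
$$
D_t=\sum_{j\le t}b_j(\one_{S_j}-\theta_j\one).
$$
The choice of the sets $S_j$ gives $\bar R_t\ge-D^i_t$. Hence $D^i_t\ge-m_T$ for all $i$ and $t\le T$. If $\theta_t=\theta$ on an interval $(t',t'']$ with $t''\le T$, then $q_\theta\cdot D_{t''}=q_\theta\cdot D_{t'}$, and so
$$
q^i_\theta D^i_{t''}=q_\theta\cdot D_{t'}-\sum_{j\ne i}q^j_\theta D^j_{t''}\le\|D_{t'}\|_\infty+m_T .
$$
It follows that $\|D_{t''}\|_\infty\le(\|D_{t'}\|_\infty+m_T)/\beta$. Start from $\|D_{A_k}\|_\infty\le v_{A_k}=o(v_{T_k})$. By (ii), a bounded number of applications of this inequality gives $\|D_{T_k}\|_\infty=o(v_{T_k})$.

Let $U_t$ be uniform on $[0,1]$, independent of each other and of the draws of the algorithm. Let $B_t$ be the indicator of the event that $I_t\in S_t$ and $U_t\le\theta_t/p_t(S_t)$. The $B_t$ are independent Bernoulli variables with means $\theta_t$, and
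$$
R_{T_k}\ge\sum_{t\le T_k}b_t(B_t-\theta_t)-\|D_{T_k}\|_\infty .
$$
The theorem follows from (iii). $\triangle$

\medskip
One may also allow algorithms {\it with memory}, for which $p_t$ depends on $I_1,\dots,I_{t-1}$ as well. The same construction then gives non-oblivious experts, and the same proof shows that $\limsup R_T/v_T\ge\rho_N(c)$ almost surely on the event $\limsup\bar R_T/v_T\le0$.

Without any assumption of consistency we have the following bound.

\begin{proposition}\label{prop-all}
Let $c=c(\gamma)>0$, $2\le n\le N$ and $V=\{0,\frac1n,\frac2n,\dots,1\}$. For every algorithm, with or without memory, there is a $\gamma$-game in which $\limsup R_T/v_T\ge\rho_V(c)$ almost surely.
\end{proposition}
{\it Proof}. Apply Lemma~\ref{lem-sched} to $V$. Independently at each step, give loss $b_t$ to a uniformly random set of $n\theta_t$ of the first $n$ experts, and loss $0$ to the rest of these $n$. All further experts copy the first one. The algorithm loses $b_tB_t$, where the $B_t$ are independent Bernoulli variables with means $\theta_t$. The average loss of the first $n$ experts is $b_t\theta_t$. Hence $R_T\ge\sum_{t\le T}b_t(B_t-\theta_t)$, and the bound holds almost surely in this random game. By Fubini's theorem it holds almost surely in some fixed realization. $\triangle$

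\section{The Follow the Calibrated Leader algorithm}\label{sec-alg}

Put $\ell_t=s_t/\Delta v_t\in[0,1]^N$, with $\ell_t=0$ if $\Delta v_t=0$. The algorithm makes a forecast $f_t$ of $\ell_t$ and follows only experts whose forecast loss is least. So the pair $z_t=(p_t,f_t)$ lies in the compact set
$$
Z=\{(p,f)\in\PP_N\times[0,1]^N:\ p\cdot f=\min_if^i\}\subset\mathbb R^{2N}.
$$

{\bf Algorithm CAL}.

\noindent FOR $t=1,2,\dots$

Define $F_t(z)=\sum_{j<t}e^{z\cdot z_j}\Delta v_j(\ell_j-f_j)$.

Choose $z_t=(p_t,f_t)\in Z$ such that
\begin{equation}\label{fixed}
F_t(z_t)\cdot(\ell-f_t)\le0\quad\mbox{for all }\ell\in[0,1]^N.
\end{equation}

Draw $I_t$ from $p_t$ and observe $s_t$.

\noindent ENDFOR
\medskip

The pairs allowed at step $t$ are the fixed points of the correspondence on $\PP_N\times[0,1]^N$ that sends $z=(p,f)$ to all $(p',f')$ such that $p'$ minimizes $p'\cdot f$ and $f'$ maximizes $f'\cdot F_t(z)$. It has a closed graph and nonempty convex values, so a fixed point exists by Kakutani's theorem. We take the lexicographically least one, which makes the choice measurable.

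\begin{theorem}\label{th-upper}
Let {\rm CAL} play against arbitrary, possibly non-oblivious, experts. Almost surely on the event that $v_t\to\infty$ and $\Fluc(t)\to0$,
$$
\limsup_{T\to\infty}\frac{\bar R_T}{v_T}\le0
\qquad\mbox{and}\qquad
\limsup_{T\to\infty}\frac{R_T}{v_T}\le\rho_N(c^*),
$$
where $c^*=\limsup_{t\to\infty}\Fluc(t)\ln\ln v_t$. In every $\gamma$-game, $c^*\le c(\gamma)$.
\end{theorem}
{\it Proof}. Calibration will ensure that the experts among which CAL randomizes have equal mean losses. The first lemma describes the worst case under this constraint.

\begin{lemma}\label{lem-key}
Let $\varphi$ be continuous and strictly concave on $[0,1]$. Let $q\in\PP_N$, and let $S\subseteq[N]$ be a random set such that $P\{i\in S\}$ is the same for all $i$ with $q^i>0$. Then
$$
E\varphi(q(S))\le\max_{\theta\in V_N}\varphi(\theta).
$$
\end{lemma}
{\it Proof}. We use induction on $N$, starting from $N=1$, where $q(S)\in\{0,1\}$. If $q$ has a zero coordinate, delete it and use $V_{N-1}\subseteq V_N$.

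Let $\cal M$ be the polytope of distributions $\mu$ on subsets of $[N]$ under which all $N$ probabilities $P\{i\in S\}$ are equal. It remains to bound the maximum of $\Phi(q,\mu)=E_\mu\varphi(q(S))$ over $\PP_N\times\cal M$. Since $\Phi$ is continuous, and linear in $\mu$, the maximum is attained at a pair $(q,\mu)$ in which $\mu$ is a vertex of $\cal M$.\footnote{Apart from the point mass at the empty set, these vertices correspond to the minimal balanced collections of cooperative game theory~\cite{Sha67}.} By the preceding paragraph we may assume that all coordinates of this $q$ are positive.

Let $S_1,\dots,S_k$ be the sets of positive $\mu$-probability, and let $\theta$ be the common value of $P\{i\in S\}$. The vector $\one$ does not belong to the subspace
$$
L=\Bigl\{\sum_ja_j\one_{S_j}:\ \sum_ja_j=0\Bigr\}.
$$
Indeed, if it had such a representation, then $\mu\pm\epsilon a$ would be two distinct points of $\cal M$ for small $\epsilon>0$, and $\mu$ would not be a vertex. Hence there is $w\in\mathbb R^N$, orthogonal to $L$, with $w\cdot\one=1$. The numbers $w\cdot\one_{S_j}$ are all equal and have mean $\theta$, so they all equal $\theta$.

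The vector $w$ may have negative coordinates, but $q_\epsilon=(1-\epsilon)q+\epsilon w$ lies in $\PP_N$ for small $\epsilon>0$. By maximality and concavity,
$$
\Phi(q,\mu)\ge\Phi(q_\epsilon,\mu)=E_\mu\varphi((1-\epsilon)q(S)+\epsilon\theta)
\ge(1-\epsilon)\Phi(q,\mu)+\epsilon\varphi(\theta).
$$
Thus $E_\mu\varphi(q(S))\ge\varphi(\theta)=\varphi(E_\mu q(S))$. Strict concavity forces $q(S)=\theta$ almost surely. Then $\Phi(q,\mu)=\varphi(\theta)$, and $\theta\in V_N$ by Lemma~\ref{lem-value}. $\triangle$

\medskip
We apply this to the cumulant generating function of one random choice,
$$
\kappa(p,\ell,u)=\ln\sum_ip^ie^{u\ell^i}-u\,p\cdot\ell .
$$
It is convex in $\ell$ and convex in $u$, it vanishes at $u=0$, and $\kappa(p,\one_S,u)=\psi(p(S),u)$.

Let $(p,f)\in Z$, and let $\ell\in[0,1]^N$ be a random vector with mean $f$. Given $\ell$, put each $i$ in $S$ with probability $\ell^i$. Then $P\{i\in S\}=\min_jf^j$ whenever $p^i>0$. For $u>0$ the function $\psi(\cdot,u)$ is strictly concave, so Jensen's inequality and Lemma~\ref{lem-key} give
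\begin{equation}\label{cumul}
E\kappa(p,\ell,u)\le E\psi(p(S),u)\le\Lambda_N(u).
\end{equation}
The next lemma turns such inequalities into bounds for individual sequences.

\begin{lemma}\label{lem-avg}
Let $h$ be a bounded upper semicontinuous function on $Z\times[0,1]^N$. Suppose that $Eh(z,\ell)\le\bar h$ for every $z=(p,f)\in Z$ and every random vector $\ell\in[0,1]^N$ with mean $f$. Then for each $\epsilon>0$ there is $\delta>0$ such that, in every play of {\rm CAL},
$$
\sum_{A<t\le B}\Delta v_t\,(h(z_t,\ell_t)-\bar h)\le\epsilon W
$$
whenever $0\le A<B$, $W\ge v_B$ and $\max_{t\le B}\Delta v_t\le\delta W$.
\end{lemma}
{\it Proof}. Put $y_t=\Delta v_t(\ell_t-f_t)$. We have $e^{z\cdot z'}=\sum_\alpha z^\alpha(z')^\alpha/\alpha!$, where $\alpha$ runs over multi-indices. By (\ref{fixed}), for every $T$,
\begin{align}
\sum_\alpha\frac1{\alpha!}\Bigl\|\sum_{t\le T}z_t^\alpha y_t\Bigr\|_2^2
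&=\sum_{t\le T}e^{z_t\cdot z_t}\|y_t\|_2^2+2\sum_{t\le T}F_t(z_t)\cdot y_t\nonumber\\
&\le Ne^{N+1}\sum_{t\le T}(\Delta v_t)^2.\label{calib}
\end{align}

Suppose that for some $\epsilon$ there is a sequence of counterexamples with $\delta\to0$. To each of them assign the measure that puts mass $\Delta v_t/W$ at $(z_t,\ell_t)$ for $A<t\le B$. These measures have total mass at most $1$ and live on a compact set, so a subsequence converges weakly to a measure $\pi$. Upper semicontinuity gives $\int(h-\bar h)d\pi\ge\epsilon$.

On the other hand, $\sum_{t\le B}(\Delta v_t)^2\le\delta W^2$. Applying (\ref{calib}) with $T=A$ and $T=B$, we get $\int z^\alpha(\ell-f)d\pi=0$ for every $\alpha$. Polynomials are dense in the continuous functions on $Z$. Hence, under $\pi$, the conditional mean of $\ell$ given $z=(p,f)$ equals $f$ almost everywhere. By the assumption on $h$, $\int(h-\bar h)d\pi\le0$, a contradiction. $\triangle$

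\medskip
We return to the theorem. Let $v_t\to\infty$ and $\Fluc(t)\to0$. Then $\max_{t\le T}\Delta v_t=o(v_T)$, so Lemma~\ref{lem-avg} applies with $W=v_T$ for all large $T$. Taking $h=p\cdot\ell-\ell^i$ and $\bar h=0$ for each $i$ proves the assertion about $\bar R_T$. Also, $\ln v_t=-\sum_{j\le t}\ln(1-\Fluc(j))=o(t)$. So $\ln\ln v_t\le\ln t$ for large $t$, and $c^*\le c(\gamma)$ in a $\gamma$-game.

{\it The case $c^*=\infty$}. For each $i$ take
$$
h(z,\ell)=\max\{\ell^j:\ f^j=m\}-\ell^i,\qquad\mbox{where }m=\min_kf^k.
$$
This function is upper semicontinuous. If $\ell$ has mean $f$, then $Eh\le\min\{1,Nm\}-m\le1-1/N$. Almost surely $\ell^{I_t}_t-\ell^i_t\le h(z_t,\ell_t)$ for all $t$, so Lemma~\ref{lem-avg} gives $\limsup R_T/v_T\le1-1/N$.

{\it The case $c^*<\infty$}. It suffices to bound $M_T=R_T-\bar R_T$. For each $\eta>0$,
\begin{equation}\label{mart}
\exp\Bigl(\eta M_T-\sum_{t\le T}\kappa(p_t,\ell_t,\eta\Delta v_t)\Bigr)
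\end{equation}
is a positive martingale with mean $1$. Put $\eta_k=\exp(-k/\ln k)$ for $k\ge3$. Then $\eta_{k+1}/\eta_k\to1$ and $\ln\ln(1/\eta_k)\sim\ln k$. The martingale with $\eta=\eta_k$ ever exceeds $k\ln^2k$ with probability at most $1/(k\ln^2k)$. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{ville}
\eta_kM_T\le\sum_{t\le T}\kappa(p_t,\ell_t,\eta_k\Delta v_t)+\ln(k\ln^2k)
\end{equation}
for all sufficiently large $k$ and all $T$. We fix a play with this property.

Fix $c'>c^*$, $\lambda>0$ and a positive integer $n$. Put $L_T=\ln\ln v_T$, and let $k=k(T)$ be the least index with $\eta_k\le\lambda L_T/(c'v_T)$. As $T\to\infty$,
\begin{equation}\label{eta}
\eta_k\sim\frac{\lambda L_T}{c'v_T},\qquad\ln(k\ln^2k)\sim L_T .
\end{equation}
Divide the steps $t\le T$ into the intervals
$$
J_j=\{t\le T:\ (j-1)v_T/n<v_t\le jv_T/n\},\qquad j=1,\dots,n.
$$
Then $\sum_{t\in J_j}\Delta v_t=v_T/n+o(v_T)$.

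Choose $c''\in(c^*,c')$. For all but finitely many $t$ we have $\Delta v_t\le c''v_t/\ln\ln v_t$. The function $x/\ln\ln x$ eventually increases to infinity, and $\ln\ln(jv_T/n)\sim L_T$. So for large $T$, every $t\in J_j$ satisfies $\Delta v_t\le c'jv_T/(nL_T)$, and hence $\eta_k\Delta v_t\le u_j:=\lambda j/n$. By convexity of $\kappa$ in $u$, followed by Lemma~\ref{lem-avg} and (\ref{cumul}),
\begin{align*}
\sum_{t\in J_j}\kappa(p_t,\ell_t,\eta_k\Delta v_t)
&\le\frac{\eta_k}{u_j}\sum_{t\in J_j}\Delta v_t\,\kappa(p_t,\ell_t,u_j)\\
&\le\eta_kv_T\left(\frac{\Lambda_N(u_j)}{nu_j}+o(1)\right).
\end{align*}
Substituting in (\ref{ville}) and using (\ref{eta}), we obtain
$$
\limsup_{T\to\infty}\frac{M_T}{v_T}\le\frac1n\sum_{j=1}^n\frac{\Lambda_N(u_j)}{u_j}+\frac{c'}\lambda .
$$
As $n\to\infty$ and $c'\downarrow c^*$, the right side tends to $(G_N(\lambda)+c^*)/\lambda$. Taking the infimum over $\lambda$ completes the proof. $\triangle$

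\medskip
Theorems~\ref{th-lower} and~\ref{th-upper} prove (\ref{main}). For $c=0$ the lower bound is given by any $\gamma$-game with identical experts. Since $\rho_2(c)>0$ for $c>0$, Proposition~\ref{prop-all} and Theorem~\ref{th-upper} also give the following criterion.

\begin{corollary}\label{cor-hannan}
An algorithm, with or without memory, that is Hannan consistent in all $\gamma$-games exists if and only if $\gamma(t)\ln t\to0$.
\end{corollary}

Convexity in $\ell$ gives $\kappa(p,\ell,u)\le\Lambda_\infty(u)$ for all $p$ and $\ell$. With this in place of Lemma~\ref{lem-avg}, the last part of the proof shows that {\it every} algorithm has $\limsup M_T/v_T\le\rho_\infty(c^*)$ almost surely when $c^*<\infty$. Thus, if $c(\gamma)=0$, consistency in the mean implies Hannan consistency. In particular, the condition $\sum\gamma(t)^2<\infty$ of~\cite[Theorem 2]{Vyu10} can be relaxed to $\gamma(t)=o(1/\ln t)$, and no further.

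Now let the losses have arbitrary signs, and run CAL with $\ell_t=\frac12(\one+s_t/\Delta v_t)$ when $\Delta v_t>0$. The proof of Theorem~\ref{th-upper} bounds the regrets for the losses $\Delta v_t\ell_t$, using only that $\ell_t\in[0,1]^N$. The regrets for $s_t$ are exactly twice as large. In the lower bounds, replace $b_t\one_{S_t}$ by $b_t(2\one_{S_t}-\one)$, which keeps the volume and doubles the regrets. So the value in (\ref{main}) becomes $2\rho_N(c)$. For $N=2$ the extremal games have zero-sum experts, as in~\cite[Section 4]{Vyu10}.

We end the section with an application to the standard time scale, where no assumption of consistency is needed.

\begin{corollary}\label{cor-time}
For every $N\ge2$ and $u>0$,
$$
\lim_{T\to\infty}\frac1T\ln\ \inf_{\rm algorithms}\ \sup_{s_1,\dots,s_T\in[0,1]^N}E\left(e^{uR_T}\right)=\Lambda_N(u).
$$
The algorithm {\rm CAL} attains this limit for all $u$ simultaneously.
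\end{corollary}
{\it Proof}. Here $\Delta v_t\le1$, so $\kappa(p_t,\ell_t,u\Delta v_t)\le\Delta v_t\kappa(p_t,\ell_t,u)$. Lemma~\ref{lem-avg} with $W=T+1$ gives, uniformly over games,
$$
\bar R_T\le o(T),\qquad\sum_{t\le T}\kappa(p_t,\ell_t,u\Delta v_t)\le T\Lambda_N(u)+o(T).
$$
The upper bound follows since (\ref{mart}) has mean $1$.

For the lower bound, let $\theta\in V_N$ and $s_t=\one_{S_t}$, where the $S_t$ are independent copies of the set in (\ref{design}). The losses $B_t$ of any algorithm are independent Bernoulli variables with mean $\theta$, and the $q$-average of the cumulative losses of the experts is $\theta T$. Hence $R_T\ge\sum_{t\le T}(B_t-\theta)$ and $E(e^{uR_T})\ge e^{T\psi(\theta,u)}$. $\triangle$

\section{Dependence on the number of experts}\label{sec-N}

For two experts $\Lambda_2(u)=\ln\cosh(u/2)$, and (\ref{param}) gives $\rho_2(c)\sim\frac12\sqrt c$ as $c\to0$. Since $\psi(\theta,u)=\frac12\theta(1-\theta)u^2+O(u^3)$ and $V_N$ is finite, $\Lambda_N=\Lambda_2$ near zero. Hence $\rho_N(c)=\rho_2(c)$ for all $c$ below a positive threshold depending on $N$. In this range the additional experts cost nothing.

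At the other end, $\rho_\infty(\infty)-\rho_N(\infty)=1/N$. For finite $c$ the convergence is much faster.

\begin{theorem}\label{th-N}
For every $0<c<\infty$ there is $a>0$ such that, for all sufficiently large $N$,
$$
N^{-3N}\le\rho_\infty(c)-\rho_N(c)\le N^{-aN}.
$$
\end{theorem}
{\it Proof}. We first show that $V_N$ contains a superexponentially fine grid. It is known that zero-one matrices can encode numbers of size $N^{\Omega(N)}$: see Alon and V\~u~\cite{AV97}, and Hansen et al.~\cite{HIPT13} for probabilities in optimal strategies of win-lose games. Here we have to prescribe the value of the game exactly.

\begin{lemma}\label{lem-grid}
Let $d\ge2$ be an integer, let $m\ge4$ be a power of two, and let $N\ge6d(d+1)m$. Then $V_N$ contains every integer multiple $\theta$ of $m^{-m}$ in $[1/d,1-1/d]$.
\end{lemma}
{\it Proof}. Let $H$ be an $m\times m$ Hadamard matrix, so that $H_{ij}=\pm1$ and $HH^\top=mI$. Denote the standard basis of $\mathbb R^{2m}$ by ${\bf e}_1,\dots,{\bf e}_m,{\bf g}_1,\dots,{\bf g}_m$, and put ${\bf e}_{m+1}=0$. The vectors
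$$
{\bf a}_j=\sum_iH_{ij}{\bf e}_i-{\bf g}_j,\qquad
{\bf a}'_i=\sum_jH_{ij}{\bf g}_j-{\bf e}_{i+1}\qquad(1\le i,j\le m)
$$
have entries $0,\pm1$ and satisfy ${\bf a}'_i+\sum_jH_{ij}{\bf a}_j=m{\bf e}_i-{\bf e}_{i+1}$. Therefore
$$
{\bf e}_1=\sum_{i=1}^mm^{-i}\Bigl({\bf a}'_i+\sum_jH_{ij}{\bf a}_j\Bigr).
$$
The absolute values of the coefficients sum to at most $(m+1)/(m-1)\le2$. So there is a random vector $\zeta$, with values among $0,\pm{\bf a}_j,\pm{\bf a}'_i$, such that $E(\zeta)={\bf e}_1/2$. The vector $\sigma={\bf e}_1-2\zeta$ has mean zero and integer entries in $[-3,3]$.

Put $K=6dm$ and $W=dK$. Define a linear functional $\chi$ by
$$
\chi({\bf e}_i)=m^{i-1}\theta W,\qquad\chi({\bf g}_j)=\sum_iH_{ij}\chi({\bf e}_i)\qquad(1\le i,j\le m).
$$
It vanishes on all ${\bf a}_j$ and on ${\bf a}'_i$ for $i<m$, and $\chi({\bf a}'_m)=m^m\theta W$ is an integer. Let $x_1,\dots,x_{2m}$ be the fractional parts of the values of $\chi$ on the basis. For every value of $\sigma$,
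\begin{equation}\label{mod}
\sum_k\sigma_kx_k\equiv\theta W\pmod1 .
\end{equation}

For each $k$ take $3d$ pairs of rows, the two rows of a pair having weights $x_k$ and $1-x_k$. This gives $K$ pairs. Add $W-K$ single rows of weight $1$. There are $W+K=6d(d+1)m$ rows of total weight $W$. We construct a random set $S$ of rows in three stages.

First draw $\sigma$, and for each $k$ select $|\sigma_k|$ of its $3d$ pairs uniformly at random. From each selected pair put in $S$ the first row if $\sigma_k>0$, and the second row if $\sigma_k<0$. Since $E(\sigma_k)=0$, the two rows of a given pair enter $S$ in this way with the same probability $\beta_k=E|\sigma_k|/(6d)\le1/(2d)$.

Second, put each unselected pair in $S$ as a whole with probability $(\theta-\beta_k)/(1-2\beta_k)\in[0,1]$. Now every paired row belongs to $S$ with probability $\theta$. The weight $Y$ collected so far satisfies $0\le Y\le K$ and $E(Y)=\theta K$. By (\ref{mod}), $\theta W-Y$ is an integer. It lies in $[0,W-K]$, because $K\le\theta W\le W-K$.

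Third, add $\theta W-Y$ single rows chosen uniformly at random. Each single row is chosen with probability $(\theta W-\theta K)/(W-K)=\theta$, and the weight of $S$ is always $\theta W$. Dividing the weights by $W$, we obtain (\ref{design}). $\triangle$

\medskip
We now compare $\rho_V$ with $\rho_\infty$. For $u>0$, the maximum of $\psi(\cdot,u)$ on $[0,1]$ is attained at
$$
\theta^*(u)=\frac1u-\frac1{e^u-1}\in(0,\tfrac12).
$$
The derivative of $\theta^*$ is $(2\sinh(u/2))^{-2}-u^{-2}<0$. On $[0,1]$ the function $-\partial^2\psi/\partial\theta^2$ lies between $(1-e^{-u})^2$ and $(e^u-1)^2$. With $\delta_V(u)=\dist(\theta^*(u),V)$, Taylor's formula gives
\begin{equation}\label{taylor}
\tfrac12(1-e^{-u})^2\delta_V(u)^2\le\Lambda_\infty(u)-\Lambda_V(u)\le\tfrac12(e^u-1)^2\delta_V(u)^2.
\end{equation}
Let $\lambda_V$ be the minimizer in the definition of $\rho_V(c)$. Then
\begin{equation}\label{sandwich}
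\frac{G_\infty(\lambda_\infty)-G_V(\lambda_\infty)}{\lambda_\infty}
\le\rho_\infty(c)-\rho_V(c)\le
\frac{G_\infty(\lambda_V)-G_V(\lambda_V)}{\lambda_V}.
\end{equation}
All constants below depend only on $c$.

Put $\bar\lambda=2\lambda_\infty$ and $\delta=\sup_{0<u\le\bar\lambda}\delta_V(u)$. By (\ref{param}), $\Lambda_\infty(\bar\lambda)/\bar\lambda>\rho_\infty(c)$. If $\delta$ is small enough, then also $\Lambda_V(\bar\lambda)/\bar\lambda>\rho_\infty(c)\ge\rho_V(c)$, and so $\lambda_V<\bar\lambda$. In this case (\ref{taylor}) and (\ref{sandwich}) give
\begin{equation}\label{mesh}
\rho_\infty(c)-\rho_V(c)=O(\delta^2).
\end{equation}
Choose $d$ with $1/d\le\theta^*(\bar\lambda)$, and let $m$ be the largest power of two with $6d(d+1)m\le N$. For $V=V_N$, Lemma~\ref{lem-grid} gives $\delta\le m^{-m}$. This proves the upper bound.

The value of a win-lose game is the minimum of $w$ over the polyhedron of pairs $(q,w)$ with $q\in\PP_N$ and $q(S)\le w$ for $S\in\cal F$. The minimum is attained at a vertex. A vertex solves a nonsingular system of $N+1$ linear equations with coefficients $0,\pm1$ and integer right sides. By Cramer's rule and Hadamard's inequality, the value has denominator at most $(N+1)^{(N+1)/2}$. Hence $|V_N|\le(N+1)^{N+1}$.

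On $[\lambda_\infty/2,\lambda_\infty]$ the derivative of $\theta^*$ is bounded away from zero. So for some constant $\epsilon>0$ we have $\delta_{V_N}(u)\ge\epsilon/|V_N|$ on at least half of this interval. By (\ref{taylor}) and (\ref{sandwich}), $\rho_\infty(c)-\rho_N(c)$ is at least a constant times $(N+1)^{-2N-2}$. This proves the lower bound. $\triangle$

\section{Conclusion}

On the volume scale, consistency in the mean and Hannan consistency separate at fluctuations of order $1/\ln t$. From that point on, an algorithm that is consistent in the mean can be forced to lose a positive fraction of the volume infinitely often. We have computed the least such fraction for every $N$ and $\gamma$, and have attained it with one algorithm.

One can also take the infimum in (\ref{main}) over all algorithms, consistent or not. By Proposition~\ref{prop-all} with $n=2$, the value does not change if $N=2$ or if $c$ is below the threshold of Section~\ref{sec-N}. Taking $n=N$ shows that it does not change if $c=\infty$ and, by (\ref{mesh}), that it decreases by at most $O(N^{-2})$ for each fixed finite $c$. We have not determined this unrestricted value in the remaining cases.

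The algorithm CAL solves a fixed point problem at each step, and we make no claim about its efficiency. Every algorithm that is consistent in the mean achieves $\rho_\infty(c)$ for finite $c$, so Theorem~\ref{th-N} shows that PROT and AdaHedge~\cite{REGK14} are very close to optimal for large $N$. We do not know whether they attain $\rho_N(c)$ exactly.

\appendix
\section{Proof of Lemma~\ref{lem-sched}}\label{app}

The proof combines Cram\'er's change of measure with independent blocks, as in the Erd\H os--R\'enyi law~\cite{ER70}. We omit the subscript $V$.

For $u>0$, let $\theta(u)$ be the least maximizer of $\psi(\cdot,u)$ on $V$. It lies in $(0,1)$. For distinct $\theta,\theta'\in(0,1)$, the difference $\psi(\theta,u)-\psi(\theta',u)$ is analytic on the real line, and its absolute value tends to infinity as $u\to\infty$. So it has finitely many positive zeros. Hence $\theta(u)$ is piecewise constant with finitely many pieces, and $\Lambda'(u)=\psi_u(\theta(u),u)$ except at finitely many points, where $\psi_u=\partial\psi/\partial u$.

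{\it One block}. A block with parameters $\lambda>0$ and $0<g<1$ is an interval $(A,T]$ of $n=\lceil g^{-2}\rceil$ steps on which
$$
v_t=\frac{v_{t-1}}{1-g},\qquad b_t=gv_t,\qquad\theta_{T-j}=\theta(u_j),\qquad\mbox{where }u_j=\lambda(1-g)^j.
$$
Then $v_A/v_T\le e^{-1/g}$ and $b_{T-j}=gu_jv_T/\lambda$. For $X=\sum_{j=0}^{n-1}u_j(B_{T-j}-\theta_{T-j})$ we get
\begin{equation}\label{block}
\frac1{v_T}\sum_{t\le T}b_t(B_t-\theta_t)\ge\frac{gX}\lambda-e^{-1/g}.
\end{equation}

Put $K=\ln E(e^X)=\sum_j\Lambda(u_j)$, and let $Q$ be the probability measure with density $e^{X-K}$. Under $Q$ the variables $B_t$ are still independent. Since $u_j-u_{j+1}=gu_j$, convergence of Riemann sums gives, as $g\to0$,
\begin{align*}
gK&=\sum_j(u_j-u_{j+1})\frac{\Lambda(u_j)}{u_j}\to G(\lambda),\\
E_Q(gX)&=\sum_j(u_j-u_{j+1})\psi_u(\theta(u_j),u_j)\to\Lambda(\lambda).
\end{align*}
The variance of $gX$ under $Q$ is at most $g^2\sum_ju_j^2/4\le g\lambda^2/4$.

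Fix $\epsilon>0$, and call the block {\it successful} if $|gX-\Lambda(\lambda)|\le\epsilon$. For small $g$, this event has $Q$-probability at least $\frac12$. Its probability under the original measure is therefore at least
\begin{equation}\label{success}
\frac12\exp\left(\frac{G(\lambda)-\Lambda(\lambda)-2\epsilon}g\right)
\ge\exp\left(-\frac{C(\lambda)+3\epsilon}g\right).
\end{equation}

{\it Placing the blocks}. By (\ref{param}), for finite or infinite $c$ we can choose $\lambda_m$ with $C(\lambda_m)<c$ and $\Lambda(\lambda_m)/\lambda_m\to\rho(c)$. Choose $0<\epsilon_m\le\lambda_m/m$ such that $c_m=C(\lambda_m)+4\epsilon_m<c$.

For each $m$ there are arbitrarily large integers $\tau$ with $\gamma(\tau)\ln\tau\ge c_m$. For such $\tau$ put $g=c_m/\ln\tau$. Since $\gamma$ is non-increasing, $g\le\gamma(t)$ for all $t\le\tau$. Place $\lfloor\tau/(2n)\rfloor$ disjoint blocks with parameters $\lambda_m$ and $g$ in $(\tau/2,\tau]$, and use $\epsilon_m$ to define success. The blocks are successful independently. By (\ref{success}), for large $\tau$ each is successful with probability at least $\tau^{-1+\epsilon_m/c_m}$. As $n=O(\ln^2\tau)$, the probability that none is successful tends to zero as $\tau\to\infty$.

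Starting from $\tau_0=1$, choose $\tau=\tau_m>2\tau_{m-1}$ so large that this probability is at most $2^{-m}$ and $g<1/m$. Outside all blocks, put $b_t=0$ and let $\theta_t$ be any element of $V\cap(0,1)$. Number the blocks in the order of time.

Properties (i) and (ii) hold by construction. By the Borel--Cantelli lemma, almost surely $(\tau_m/2,\tau_m]$ contains a successful block for all large $m$. At the end of this block, the left side of (\ref{block}) is at least $\Lambda(\lambda_m)/\lambda_m-1/m-e^{-m}$, which tends to $\rho(c)$. This proves (iii). $\triangle$

\begin{thebibliography}{99}

\bibitem{AV97}
N. Alon, V.H. V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. J. Combin. Theory Ser. A 79 (1997), 133--160.

\bibitem{CBL06}
N. Cesa-Bianchi, G. Lugosi. Prediction, Learning, and Games. Cambridge University Press, 2006.

\bibitem{CMS07}
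N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning 66 (2007), 321--352. arXiv:math/0602629.

\bibitem{ER70}
P. Erd\H os, A. R\'enyi. On a new law of large numbers. J. Analyse Math. 23 (1970), 103--111.

\bibitem{FH21}
D.P. Foster, S. Hart. Forecast hedging and calibration. J. Political Economy 129 (2021). arXiv:2210.07169.

\bibitem{FV97}
D.P. Foster, R.V. Vohra. Calibrated learning and correlated equilibrium. Games and Economic Behavior 21 (1997), 40--55.

\bibitem{Han57}
J. Hannan. Approximation to Bayes risk in repeated play. Contributions to the Theory of Games 3 (1957), 97--139.

\bibitem{HIPT13}
K.A. Hansen, R. Ibsen-Jensen, V.V. Podolskii, E. Tsigaridas. Patience of matrix games. arXiv:1206.1751, 2012.

\bibitem{KF04}
S.M. Kakade, D.P. Foster. Deterministic calibration and Nash equilibrium. COLT 2004.

\bibitem{MEH25}
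A. Moulin, E. Esposito, D. van der Hoeven. When lower-order terms dominate: adaptive expert algorithms for heavy-tailed losses. arXiv:2506.01722, 2025.

\bibitem{OP18}
F. Orabona, D. P\'al. Scale-free online learning. Theoretical Computer Science 716 (2018), 50--69.

\bibitem{Pro50}
Yu.V. Prokhorov. On the strong law of large numbers. Izv. Akad. Nauk SSSR Ser. Mat. 14 (1950), 523--536.

\bibitem{RST11}
A. Rakhlin, K. Sridharan, A. Tewari. Online learning: beyond regret. COLT 2011. arXiv:1011.3168.

\bibitem{REGK14}
S. de Rooij, T. van Erven, P.D. Gr\"unwald, W.M. Koolen. Follow the leader if you can, hedge if you must. J. Machine Learning Research 15 (2014), 1281--1316.

\bibitem{Sha67}
L.S. Shapley. On balanced sets and cores. Naval Research Logistics Quarterly 14 (1967), 453--460.

\bibitem{SI26}
Y. Shibukawa, S. Ito. Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904, 2026.

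\bibitem{VNTS05}
V. Vovk, I. Nouretdinov, A. Takemura, G. Shafer. Defensive forecasting for linear protocols. ALT 2005. arXiv:cs/0506007.

\bibitem{Vyu10}
V.V. V'yugin. Online learning in case of unbounded losses using the follow perturbed leader algorithm. arXiv:1008.4232, 2010.

\end{thebibliography}

\end{document}
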